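# Model Selection in Tree-Like Gaussian Graphical Models from Few Observed Pairs: An Efficient Algorithm and Low-Degree and Sum-of-Squares Barriers

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A Gaussian graphical model records the conditional dependencies among $p$ variables in the zero pattern of the inverse covariance matrix. Suppose that the model is strictly diagonally dominant and its edge weights are bounded away from zero. With complete samples, linear programming finds the graph from $O(\log p)$ observations [CLL11]. Efficient methods also tolerate missing values, provided that every pair of variables is seen together often enough [LW12].

Much less is known when some pairs are never seen together. Chen [Che11] cast this as *inverse matrix completion*: recover a matrix from some of its entries, knowing that its inverse is sparse. He proposed a convex surrogate that treats the hidden part as small, and it became reliable in his experiment when about 90% of the pairs were observed. He left open the general problem and its sample complexity. Vinci et al. [VDA19] recover the edges among observed pairs and a superset of the others, and Chang et al. [CZA22] exploit additional low-rank structure. Lugosi et al. [LTVZ21] learn graphs of bounded degree and treewidth from few entries, but they choose these entries adaptively.

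For low-rank completion, convex relaxation is nearly optimal among all methods [CT10]. We ask whether the same holds for a sparse inverse. A random fraction $\rho$ of the pairs is observed, $n$ times each, and $\gamma$ is an explicit exponent measuring the decay of correlations. We prove three results.

- **An efficient algorithm.** For diagonally dominant models with large girth and minimum degree at least three, about $\rho^{-2\gamma}$ samples per pair recover the entire graph in polynomial time. On random regular graphs with equal weights, this needs only $O(p^{3/2}\sqrt{\log p})$ observed pairs.
- **A quadratic gap.** On a family of weakly coupled models of large girth, with $\rho=p^{-a}$ and $a$ small, the information-theoretic threshold is $n=\rho^{-\gamma+o(1)}$. Yet low-degree estimators and a sum-of-squares relaxation, even of degree $p^{\delta}$, fail at every exponent below $2\gamma$. These methods need the *square* of the optimal sample size, and our algorithm attains it.
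- **A barrier that survives exact data.** For a family of well-conditioned models of degree four, $O(p\log^4p)$ exact random entries determine almost all nonzero covariances. The same two kinds of methods fail with $p^{3/2-\epsilon}$ entries. The exponent $3/2$ is attained in polynomial time for this family.

Inverse matrix completion thus resembles tensor completion [BM16] more than low-rank matrix completion. Computational gaps caused by missing data have recently been found in other problems, namely estimation under non-random missingness [VPHK26] and clustering [Eve26].

## 2 Problem Setup and Notational Convention

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $K=\Sigma^{-1}$. The graph $G$ joins $i\ne j$ when $K_{ij}\ne0$, and $A$ is its adjacency matrix. Each unordered pair belongs to the observed set $\Omega$ independently with probability $\rho$. For each $\{i,k\}\in\Omega$ we receive a *block* $Y_{ik}$ of $n$ independent copies of $(X_i,X_k)$. Different blocks are independent.

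Write $\Sigma^n_{ik}$ for the empirical covariance, and compute $\Sigma^n_{ii}$ from any one block containing $i$. Our covariances are bounded. Hence, for $n\ge\log p$, Bernstein's inequality shows that with probability $1-O(1/p)$ all available entries satisfy

$$|\Sigma^n_{ik}-\Sigma_{ik}|\le\epsilon_n:=C_1\sqrt{(\log p)/n}.\tag{1}$$

Throughout, $p\to\infty$, and "with high probability" means with probability $1-o(1)$. Constants $C$ depend only on the parameters declared fixed.

**The decay exponent.** Fix $d\ge3$ and $0<\theta<1/d$, and put $b=d-1$. Define $\alpha\in(0,1/b)$, $\gamma>2$ and $c_0>1$ by

$$\theta=\frac{\alpha}{1+b\alpha^2},\qquad \alpha=b^{-\gamma/2},\qquad c_0=\frac{1+b\alpha^2}{1-\alpha^2}.$$

Give each step of a walk the weight $\theta$. On the $d$-regular tree, the walks between two vertices at distance $\ell$ have total weight $c_0\alpha^\ell$. Erasing backtracks reduces any walk to a unique non-backtracking walk. So, on every $d$-regular graph,

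$$(I-\theta A)^{-1}=c_0\sum_{\ell\ge0}\alpha^\ell A_\ell,\tag{2}$$

where $A_\ell$ counts non-backtracking walks of length $\ell$. Roughly speaking, $n$ samples can resolve the correlations of a variable with $n^{1/\gamma}$ others.

**Random lifts.** Fix a finite group $\Gamma$ of order $N$ with a central element $z$ of order two. For every even $q\ge4b^g$ there is a $d$-regular graph on $q$ vertices with girth at least $g$ [ES63]. For $p$ divisible by $2N$, we can therefore fix a $d$-regular graph $H$ on $p/N$ vertices with girth greater than $2R$, where

$$R=\lfloor\tfrac12\log_bp\rfloor-C_2 .$$

Give its edges independent uniform labels $x_{uv}=x_{vu}^{-1}\in\Gamma$. The *random lift* $G$ has vertex set $V(H)\times\Gamma$ and joins $(u,g)$ to $(v,gx_{uv})$. It is $d$-regular with girth greater than $2R$. For a walk $w$ in $H$, let $x_w$ be the ordered product of its labels.

**Two classes of methods.** An estimator has *degree at most $D$* if, for each $\Omega$, it is a sum of square-integrable functions of at most $D$ blocks each. These functions may depend arbitrarily on $\Omega$ and $H$. This is low coordinate degree [Kun24], and it includes the polynomial estimators of [SW22].

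A *pseudo-expectation of degree $D$* for a polynomial system is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ such that

$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}q^2\ge0,\qquad\tilde{\mathbb E}[qf]=0,\qquad\tilde{\mathbb E}[q^2g]\ge0$$

for all equations $f=0$ and inequalities $g\ge0$ of the system, whenever the degrees permit. Pseudo-expectations are the feasible points of the degree-$D$ sum-of-squares relaxation.

## 3 Approach: Completion by Ratios

For models $K=I-\theta A$ on regular graphs of large girth, the non-convex completion problem of [Che11] becomes the following system. The unknown $Z$ is symmetric with zero diagonal, and $t_*=\lceil\log^2p\rceil$.

$$\text{(P)}\qquad
\begin{aligned}
&Z_{ij}^2=Z_{ij},\qquad \sum_jZ_{ij}=d,\qquad \prod_{ij\in\mathcal C}Z_{ij}=0\ \text{ for all cycles }\mathcal C\text{ of length}\le2R,\\
&-2\epsilon_n\le\sum_{t=0}^{t_*}\theta^t(Z^t)_{ik}-\Sigma^n_{ik}\le2\epsilon_n\quad\text{for all available entries }(i,k).
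\end{aligned}$$

When $n$ is polynomial in $p$, the truncation error is $o(\epsilon_n)$. Under (1), the true $A$ then satisfies every inequality with slack at least $\epsilon_n/2$.

Our efficient method avoids (P). If $i$ separates $j$ from $k$, then $\Sigma_{jk}/\Sigma_{ik}=\Sigma_{ij}/\Sigma_{ii}$. On a tree, every other choice of $k$ gives a ratio of larger magnitude. A missing entry can therefore be read from the smallest available ratio. This is a noisy, multiplicative counterpart of the distance comparison of Mathieu and Zhou [MZ21].

Let $r$ be the least integer with

$$\rho^2b^r\ge12\log p.\tag{3}$$

The algorithm takes $d,\theta,\rho$ as parameters and runs in polynomial time.

1. For each ordered pair $i\ne j$, call $k\notin\{i,j\}$ *admissible* if $\{i,k\},\{j,k\}\in\Omega$ and $|\Sigma^n_{ik}|\ge\alpha^r/4$. Choose an admissible $k$ minimizing $|\Sigma^n_{jk}/\Sigma^n_{ik}|$. Set $\tilde\Sigma_{ij}=\Sigma^n_{ii}\Sigma^n_{jk}/\Sigma^n_{ik}$ and $\tilde\Sigma_{ii}=\Sigma^n_{ii}$. Report failure if no admissible $k$ exists.
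2. For each $j$, solve the linear program of [CLL11],
$$\text{minimize }\|v\|_1\quad\text{subject to }\|\tilde\Sigma v-e_j\|_\infty\le\theta/10,$$
and join $i\neq j$ to $j$ when $|v_i|>\theta/2$.

## 4 Theoretical Guarantee

### 4.1 Main Result

**Theorem 1 (efficient recovery).** Fix $\lambda\in[d\theta,1)$. There is a constant $C$ with the following property. Suppose that
$$n\ge C\left(\frac{\log p}{\rho^2}\right)^{\gamma}\log p$$
and that one of the following holds.

(A) $K=I-W$, where $W$ has zero diagonal, $|W_{ij}|\ge\theta$ on edges, and $\sum_j|W_{ij}|\le\lambda$ for all $i$. The graph has minimum degree at least $d$ and girth at least $Cr$.

(B) $K=I-\theta A$, the graph is uniformly random among $d$-regular graphs, and $\rho\ge C\sqrt{(\log p)/p}$.

Then the algorithm of Section 3 returns $G$ with high probability.

**Theorem 2 (the quadratic gap).** Suppose that $\gamma>3$. There is $a_0>0$ such that the following holds for all fixed $0<a<a_0$ and $s>0$. Let $G$ be the random lift, $K=I-\theta A$, $\rho=p^{-a}$ and $n=\lceil\rho^{-s}\rceil$.

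(1) If $s<\gamma$, every estimator finds $G$ with probability at most $1/N+o(1)$. If $s>\gamma$, then with high probability $A$ is the unique solution of (P).

(2) If $s<2\gamma$, there is $\delta>0$ for which both of the following hold.

- The law of the graph and the data is within total variation distance $o(1)$ of a law $\mathbb P^\circ$ under which
$$\mathbb E^\circ(f-A_{ij})^2\ge(1-o(1))\operatorname{Var}(A_{ij}),$$
uniformly over $i,j$ and all estimators $f$ of degree at most $p^\delta$.
- With high probability, (P) has a pseudo-expectation of degree $\lfloor p^\delta\rfloor$ with $\tilde{\mathbb E}Z_{ij}=1/2$ on all but an $o(1)$ fraction of the edges of $G$.

(3) If $s>2\gamma$, the algorithm of Section 3 finds $G$ with high probability. Moreover, each $A_{ij}$ has an estimator of degree $O(\log p)$ with mean squared error $o(1)$.

For exact data, the block $Y_{ik}$ is the number $\Sigma_{ik}$. The completion problem is then the following system in symmetric matrices $K',S,Z$:

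$$\text{(Q)}\qquad K'S=I,\quad S_{ik}=\Sigma_{ik}\text{ on }\Omega,\quad K'_{ij}(1-Z_{ij})=0,\quad Z_{ij}^2=Z_{ij},\quad\sum_{i,j}Z_{ij}\le5p.$$

**Theorem 3 (exact entries).** For $p=(L+1)2^LN$ there is an explicit distribution of correlation matrices $\Sigma$ with the following properties. Each has eigenvalues in $[1/3,3]$, a graph of maximum degree four, and $\Theta(p^2/\log^2p)$ nonzero entries.

(1) If $\rho\ge p^{-1}\log^4p$, then with high probability every solution of (Q) has $S=\Sigma$ outside $o(p^2/\log^2p)$ entries.

(2) If $\rho\le p^{-1/2-\epsilon}$ for a fixed $\epsilon>0$, there is $\delta>0$ for which both of the following hold.

- Uniformly over $i,k$ and all estimators $f$ of degree at most $p^\delta$, we have $\mathbb E(f-\Sigma_{ik})^2\ge(1-o(1))\operatorname{Var}(\Sigma_{ik})$.
- With high probability, (Q) has a pseudo-expectation of degree $\lfloor p^\delta\rfloor$ with $\tilde{\mathbb E}S_{ik}=\Sigma_{ik}/2$ on all but an $o(1)$ fraction of the nonzero entries.

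(3) If $\rho\ge p^{-1/2}\log^2p$, a polynomial-time algorithm tailored to this distribution recovers $\Sigma$ with high probability.

**Explanations.**

(a) Each variable has about $n^{1/\gamma}$ detectable partners. Identification needs a few of them to be observed with it, so $\rho n^{1/\gamma}\gtrsim1$. The algorithm needs a partner observed with *both* ends of a pair, so $\rho^2n^{1/\gamma}\gtrsim1$. Theorem 2 shows that the two classes of methods cannot avoid the second factor $\rho$.

(b) The models in Theorem 2 are easy with complete data. Their weights are equal and known, and thresholding the sample covariance finds the graph from $O(\log p)$ samples.

(c) The law $\mathbb P^\circ$ only drops the terms $\ell>R$ from (2). This changes the success probability of any procedure by $o(1)$. Under $\mathbb P^\circ$ we prove more than is stated: given some side information, almost every edge label is *exactly independent* of every set of $p^\delta$ blocks.

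(d) The barriers are unconditional for the two named classes. For general polynomial-time algorithms they are only evidence. If $\Gamma$ is abelian, the data give linear equations in the labels, which elimination can exploit. We therefore allow groups such as $SL_2(\mathbb F_5)$, which has no nontrivial abelian quotient, and over which solving systems of equations is NP-complete [GR02].

### 4.2 Roadmap and Proofs

Sections 4.2.1 and 4.2.2 prove Theorem 1. Section 4.2.3 contains the main idea behind the barriers. A block reveals at most the product of the labels along one path. Such products can constrain a given label only if their paths cover edges twice, and small double covers are rare below the square-root density. Sections 4.2.4 and 4.2.5 deduce Theorems 2 and 3.

#### 4.2.1 A Sufficient Condition for Recovery

Let $\zeta\le1/16$ be a small positive constant. Call a vertex $i$ *screened* if there is a symmetric matrix $S$, which may depend on $i$, such that:

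(S1) $|S_{uv}-\Sigma_{uv}|\le\zeta\alpha^r$ for all $v$, whenever $|\Sigma_{iu}|\ge\alpha^r/8$. This includes $u=i$, since $\Sigma_{ii}\ge1/K_{ii}=1$.

(S2) If $i,j,k$ are distinct and $S_{ik}\ne0$, then $S_{jk}/S_{ik}=tS_{ij}/S_{ii}$ for some $t\ge1$.

(S3) Each $j\ne i$ has at least $b^r/4$ *witnesses*. These are vertices $k\notin\{i,j\}$ with $|S_{ik}|\ge\alpha^r/2$ and $|S_{jk}/S_{ik}-S_{ij}/S_{ii}|\le\zeta$.

**Lemma 1.** In the setting of Theorem 1, suppose that $\zeta$ is small enough, $\epsilon_n\le\zeta\alpha^r$, and every vertex is screened. Then the algorithm returns $G$ with probability $1-O(1/p)$.

**Proof.** For fixed $i,j$, different witnesses involve different pairs. By (3), the probability that no witness is observed with both $i$ and $j$ is at most $e^{-\rho^2b^r/4}\le p^{-3}$. So we may assume that every $i,j$ has such a witness and that (1) holds. By (S1), this witness is admissible.

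Let $k$ be any admissible vertex. Then $|\Sigma_{ik}|\ge\alpha^r/8$, so $\Sigma^n_{ik}$ and $\Sigma^n_{jk}$ are within $2\zeta\alpha^r$ of $S_{ik}$ and $S_{jk}$. In particular $S_{ik}\neq0$. With $q_k=S_{jk}/S_{ik}$,

$$\left|\frac{\Sigma^n_{jk}}{\Sigma^n_{ik}}-q_k\right|\le8\zeta(1+|q_k|).$$

The number $\beta=S_{ij}/S_{ii}$ is bounded. Comparing the chosen $k$ with the witness gives $|q_k|\le|\beta|+C\zeta$. By (S2), this forces $|q_k-\beta|\le C\zeta$. Hence every entry of $\tilde\Sigma-\Sigma$ has magnitude at most $C\zeta\le\theta/20$.

Each column $K_j$ has $\ell_1$ norm at most 2, so it is feasible in Step 2. The minimizer therefore satisfies $\|v\|_1\le2$ and $\|\Sigma v-e_j\|_\infty\le\theta/5$. It follows that

$$\|v-K_j\|_\infty=\|K(\Sigma v-e_j)\|_\infty\le2\theta/5,$$

and thresholding at $\theta/2$ is correct. ∎

Since $\alpha^{-2r}=b^{\gamma r}\le(12b\log p/\rho^2)^\gamma$, the sample size in Theorem 1 ensures $\epsilon_n\le\zeta\alpha^r$. It remains to check that every vertex is screened.

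#### 4.2.2 Construction of Witnesses

**Proof of Theorem 1(A).** Let $h$ be the least integer with $\eta:=\lambda^h/(1-\lambda)\le\zeta\alpha^r$. Since $\lambda>\alpha$, we have $r\le h=O(r)$. By the girth assumption, the ball $B$ of radius $2h$ about $i$ induces a tree. Let $S$ be $(K_{BB})^{-1}$, padded with zeros.

Expand $\Sigma=\sum_tW^t$ as a sum over walks. If $\operatorname{dist}(i,u)>h$, then $|\Sigma_{iu}|\le\eta<\alpha^r/8$. Otherwise, every walk from $u$ that leaves $B$ has length greater than $h$, so $|\Sigma_{uv}-S_{uv}|\le\eta$. This proves (S1).

Suppose $S_{ik}\ne0$, so that $k\in B$. If $j\notin B$, both ratios in (S2) vanish. Otherwise, let $m$ be the median of $i,j,k$ in the tree. The Markov property gives $S_{uv}=S_{um}S_{mv}/S_{mm}$ for each pair $u,v$ among these three vertices. Thus (S2) holds with $t=S_{ii}S_{mm}/S_{im}^2\ge1$, and $t=1$ when $m=i$.

At least $b^r$ vertices $k$ at distance $r$ from $i$ lie outside any branch containing $j$. For each of them the two ratios coincide. All walks from $i$ to $k$ in $B$ have the same sign. Moreover, $B$ contains a copy of the radius-$2h$ ball of the $d$-regular tree, centered at $i$ and containing $k$. Hence $|S_{ik}|\ge c_0\alpha^r-\eta\ge\alpha^r/2$, which proves (S3). ∎

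Random regular graphs have cycles at the relevant scale, so we need one more lemma. It is a variant of the structural lemma of [MZ21], with a deleted vertex and an arbitrary margin $h$.

**Lemma 2.** For each fixed $h$ there is $c>0$ such that the following holds when $r\ge1$ and $b^r\le cp$. With high probability, in a random $d$-regular graph, all the sets
$$V_{ij}=\{k\ne i:\ \operatorname{dist}(i,k)\le r,\ \operatorname{dist}_{G-i}(j,k)>r+h\},\qquad i\ne j,$$
have size at least $3b^r/8$.

**Proof.** We use the configuration model, which is simple with probability bounded away from zero [Bol80]. Color $i$ red and $j$ blue. A blue round pairs, one at a time, all free half-edges of the vertices that are blue at its start. Any uncolored vertex it reaches becomes blue. Red rounds are defined likewise. A pairing that reaches a colored vertex is a *collision*. Stages $1-h,\dots,0$ each consist of a blue round. Stages $1,\dots,r$ each consist of a blue round followed by a red round.

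Consider a path from $j$ of length $m\le r+h$ that avoids $i$. We claim that its endpoint is either blue by stage $m-h$ or red by stage $m-h-1$. This holds for $m=0$, with $j$ assigned stage $-h$. For the inductive step, in either case all neighbors of the endpoint are colored by the end of the blue round of stage $m-h+1$. This gives the claim for $m+1$. Consequently, every vertex colored red in stage $r$ lies in $V_{ij}$.

Let $M_t$ count the vertices colored red in stage $t$, with $i$ assigned stage 0. Let $m_t$ count their half-edges used in collisions. Then $M_1=d-m_0$ and $M_{t+1}=bM_t-m_t$ for $t\ge1$, so

$$M_r=b^{r-1}\Big(d-\sum_{t<r}m_tb^{-t}\Big).\tag{4}$$

Let $Q_t$ count all collisions up to the end of stage $t$. By then there have been at most $Cb^t$ pairings, each a collision with conditional probability at most $Cb^t/p$. Put $t_0=\min(r,\lfloor0.1\log_bp\rfloor)$. Binomial tail bounds show that, with probability $1-O(p^{-2.4})$,

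$$Q_{t_0}\le2\qquad\text{and}\qquad Q_t\le C(b^{2t}/p+\log p)\quad\text{for all }t\le r.$$

In a simple graph, a collision that uses a half-edge of $i$ has its other end at a blue vertex. So each collision adds at most $\max(1,2/b)=1$ to the sum in (4). The collisions after stage $t_0$ add at most

$$\sum_{t_0\le t<r}2Q_{t+1}b^{-t}\le Cb^r/p+o(1)\le1/4$$

when $c$ is small. Hence $M_r\ge(d-9/4)b^{r-1}\ge3b^r/8$. A union bound over $i,j$ finishes the proof. ∎

**Proof of Theorem 1(B).** Take $S=\Sigma$, so that (S1) is trivial. The Schur complement formula gives

$$F_{jk}:=\Sigma_{jk}-\Sigma_{ij}\Sigma_{ik}/\Sigma_{ii}=\big((I-\theta A_{G-i})^{-1}\big)_{jk}\ge0.$$

The entries of $\Sigma$ are positive within components and zero across them, so (S2) follows.

A walk avoiding $i$ reduces to a non-backtracking walk avoiding $i$. Therefore

$$\sum_{k\in V_{ij}}F_{jk}\le c_0\sum_{\ell>r+h}db^{\ell-1}\alpha^\ell\le C(\alpha b)^{r+h}.$$

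Since $\alpha b<1$, we can fix $h$ so that at most $b^r/8$ vertices of $V_{ij}$ have $F_{jk}>\zeta\alpha^r$. All the others are witnesses, because $\Sigma_{ik}\ge\alpha^r$ by (2). The lower bound on $\rho$ ensures $b^r\le cp$, so Lemma 2 gives (S3). ∎

#### 4.2.3 Double Covers by Random Paths

In this subsection, $H$ is any graph with at most $p$ vertices. Let $\mathcal P$ be a set of paths of length at most $R=O(\log p)$, closed under taking subpaths. A path and its reversal are identified. Fix $\mu>1$ and $\kappa>0$, and assume the following.

- Any two vertices are joined by at most one member of $\mathcal P$.
- At most $4\mu^\ell$ members of length $\ell$ have a given endpoint.
- A random set $J$ contains each member $w$ of positive length independently, with
$$\mathbb P(w\in J)\le p^{-\kappa}\mu^{-|w|/2}.\tag{5}$$

Put $D=\lfloor p^{\kappa/4}\rfloor$. In a list of paths, an edge is *private* if it lies on exactly one member. The list is *connected* if its union is connected. Call $w_0\in\mathcal P$, of positive length, *exposed* if for some $T\subseteq J$ with $|T|\le D$ the list $(w_0,T)$ has no private edge. If $w_0\in T$, it is listed twice.

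**Lemma 3.** For large $p$, each $w_0$ is exposed with probability at most $2p^{-\kappa/3}$. Moreover, with high probability, every connected $T\subseteq J$ with $\log p\le|T|\le D$ has more than $|T|$ private edges.

**Proof.** Fix $w_0$, possibly of length zero, and $1\le m\le D$. We bound the probability that there are distinct $w_1,\dots,w_m\in J$ such that $(w_0,\dots,w_m)$ is connected and has at most $m$ private edges.

Order the paths so that $w_j$ meets $U_{j-1}=w_0\cup\dots\cup w_{j-1}$. Cut $w_j$ at its first and last vertices in $U_{j-1}$, and let $\nu_j$ be the total length of the two outer pieces. The edges of these pieces do not belong to $U_{j-1}$. All but $m$ edges of $U_m$ are covered at least twice, so

$$\sum_{j=1}^m\nu_j\le|E(U_m)|-|w_0|\le\frac12\Big(m+\sum_{j=1}^m|w_j|\Big).$$

By (5), the probability that all $m$ paths belong to $J$ is at most $\prod_j(\sqrt\mu\,p^{-\kappa}\mu^{-\nu_j})$.

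The middle piece of $w_j$ is determined by its two endpoints, and $U_{j-1}$ has at most $m(R+1)$ vertices. Thus, for any fixed $w_0,\dots,w_{j-1}$,

$$\sum_{w_j}\mu^{-\nu_j}\le m^2(R+1)^2\Big(\sum_{\ell=0}^R4\mu^\ell\mu^{-\ell}\Big)^2=16m^2(R+1)^4.$$

Summing over $w_m,\dots,w_1$ in turn bounds the desired probability by

$$\big(16\sqrt\mu\,m^2(R+1)^4p^{-\kappa}\big)^m\le p^{-\kappa m/3}.$$

For the first assertion, pass to the connected component of $w_0$ and sum over $m\ge1$. For the second, let $w_0$ be a single vertex, and sum over that vertex and over $m\ge\log p$. ∎

**Lemma 4.** Fix $J$ and give the edges of $H$ independent uniform labels in $\Gamma$. If $w_0$ is not exposed, then $x_{w_0}$ is independent of $(x_w)_{w\in T}$ for every $T\subseteq J$ with $|T|\le D$.

**Proof.** We use induction on $|T|$. Some member $w$ of $(w_0,T)$ has a private edge. Conditionally on all other labels, $x_w$ is uniform. So $x_w$ is independent of the joint values of the remaining members. If this member is $w_0$, we are done. Otherwise, remove it and apply the inductive hypothesis. ∎

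The next lemma is the construction of Grigoriev [Gri01] and Schoenebeck [Sch08], with Lemma 3 supplying the expansion. For $\sigma\in\{\pm1\}^{E(H)}$ and a set of edges $F$, write $\sigma_F=\prod_{e\in F}\sigma_e$. Put $D_1=\lfloor D/(4\log p)\rfloor$.

**Lemma 5.** With high probability there is a linear functional $\tilde{\mathbb E}$ on functions of $\sigma$ of degree at most $2D_1$ such that:

- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le D_1$;
- $\tilde{\mathbb E}[q(\sigma_w-1)]=0$ whenever $w\in J$ and $\deg q\le2D_1-R$;
- $\tilde{\mathbb E}\sigma_{w_0}=0$ whenever $w_0$ has positive length and is not exposed.

**Proof.** Assume the second conclusion of Lemma 3. Let $\mathcal Z$ consist of the edge sets of size at most $2D_1$ that are sums modulo two of at most $D$ members of $J$.

Take a smallest representation of some $F\in\mathcal Z$. Its connected components are edge-disjoint, and each has a nonzero sum. A component with $m$ members therefore contributes at least one edge to $F$, and more than $m$ edges if $m\ge\log p$. So the representation has at most $|F|\log p\le D/2$ members. It follows that $F\triangle F'\in\mathcal Z$ whenever $F,F'\in\mathcal Z$ and $|F\triangle F'|\le2D_1$.

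Define $\tilde{\mathbb E}\sigma_F=1\{F\in\mathcal Z\}$. On sets of size at most $D_1$, the relation $F\triangle F'\in\mathcal Z$ is an equivalence relation. The moment matrix is thus block diagonal with all-ones blocks, hence positive semidefinite. The closure property also gives the second assertion. Finally, if the edge set of $w_0$ belongs to $\mathcal Z$, its representation shows that $w_0$ is exposed. ∎

#### 4.2.4 Proof of Theorem 2

We take $a_0\le\min\{1/4,(\gamma-3)/(4\gamma)\}$, and decrease it once more in Step 6. Let $\mathcal P$ consist of all paths of length at most $R$ in $H$, and let $\mu=b$.

**Step 1: removing long walks.** Write $\Sigma=\Sigma^\circ+\Delta$, where $\Sigma^\circ$ contains the terms $\ell\le R$ of (2). By the girth bound, a non-backtracking walk of length $\ell>R$ with given endpoints is determined by its first $\ell-R$ steps. A closed one has length greater than $2R$. Summing geometric series gives

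$$0\le\Delta_{ik}\le C\alpha^R,\qquad\sum_k\Delta_{ik}\le C(\alpha b)^R,\qquad\Delta_{ii}\le C(\alpha^2b)^R.\tag{6}$$

These bounds hold for every $d$-regular graph of girth greater than $2R$. In particular,

$$\Sigma_{ik}=c_0\alpha^{\operatorname{dist}(i,k)}+O(\alpha^R).\tag{7}$$

Say that $i=(u,g)$ and $k=(v,g')$ lie *over* $w\in\mathcal P$ if $w$ runs from $u$ to $v$. In that case

$$\Sigma^\circ_{ik}=c_0\alpha^{|w|}1\{gx_w=g'\}.$$

If there is no such path, then $\Sigma^\circ_{ik}=0$. Also, $\Sigma^\circ_{ii}=c_0$.

Define $\mathbb P^\circ$ by drawing each block from the corresponding $2\times2$ submatrix of $\Sigma^\circ$. All the $2\times2$ covariances involved have eigenvalues between two positive constants. By (6), the Kullback–Leibler divergence between the two laws is at most

$$Cn\sum_{i,k}(\Delta_{ik}^2+\Delta_{ii}^2)\le Cn(y+y^2),\qquad y=p(\alpha^2b)^R=O(p^{(3-\gamma)/2}).$$

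For $s<2\gamma$ we have $n\le2p^{2a\gamma}$, so this tends to zero. By Pinsker's inequality, so does the total variation distance.

**Step 2: low-degree estimators fail for $s<2\gamma$.** Under $\mathbb P^\circ$, a block over a path of length $\ell\geq1$ has one of two laws. By Pinsker's inequality, their total variation distance is at most

$$\pi_\ell=\min(1,C\sqrt n\,\alpha^\ell).$$

The two laws therefore share a common component of mass $1-\pi_\ell$. We can generate the block by first tossing an independent coin that shows heads with probability $\pi_\ell$. On tails, the block ignores the labels. On heads, it depends on them only through $x_w$. Blocks that lie over no path of positive length also ignore the labels.

Let $J$ be the set of paths over which some observed pair shows heads. These events are independent of each other and of the labels. Moreover,

$$\mathbb P(w\in J)\le N^2\rho\,\pi_{|w|}\le N^2\rho\,\pi_{|w|}^{1/\gamma}\le C\rho\,n^{1/(2\gamma)}b^{-|w|/2}.\tag{8}$$

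So (5) holds with $\kappa=\frac a2\big(1-\frac s{2\gamma}\big)$. Take $\delta=\kappa/5$.

If $i,j$ do not lie over an edge of $H$, then $A_{ij}=0$ and there is nothing to prove. Otherwise, $A_{ij}$ is a function of one label $x_e$. Condition on $\Omega$ and the coins. By Lemma 3, with probability $1-o(1)$ the edge $e$ is not exposed.

Any $D$ blocks are a randomized function of at most $D$ values $x_w$ with $w\in J$. When $e$ is not exposed, Lemma 4 shows that these blocks are independent of $A_{ij}$. By linearity, every $f$ of degree at most $D$ is then conditionally uncorrelated with $A_{ij}$. Its conditional mean squared error is at least $\operatorname{Var}(A_{ij})$. Averaging proves the first claim of part (2).

**Step 3: the relaxation fails for $s<2\gamma$.** Let $r_1$ be the least integer with $C_3\alpha^{r_1}\le\epsilon_n/2$, where $C_3$ is a large constant. Then $b^{r_1}\le Cn^{1/\gamma}$, so $r_1\le R$. Now let $J$ consist of the paths of length between 1 and $r_1$ over which some pair is observed. The last bound in (8) still holds, so Lemma 5 applies with the same $\kappa$.

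Let $A(\sigma)$ be the adjacency matrix of the lift in which $x_e$ is replaced by $x_ez$ whenever $\sigma_e=-1$. Its entries are affine in $\sigma$. We define the pseudo-expectation for (P) by substituting $Z=A(\sigma)$ and applying Lemma 5. Every $A(\sigma)$ is a lift of $H$, so all equations of (P) hold identically.

Consider an inequality of (P) for the entry $(i,k)$, written as $g(\sigma)\ge0$. For a walk $w$ in $H$, let $\sigma_w$ be the product of the signs over its steps. Since $z$ is central of order two, the new value of $w$ is $x_w$ if $\sigma_w=1$, and $x_wz$ otherwise. Hence

$$g(\sigma)=g(\mathbf 1)+\sum_wc_w(\sigma_w-1),\qquad|c_w|\le\theta^{|w|}/2.$$

The sum is over walks of length at most $t_*$ between the base vertices of $i$ and $k$.

A walk that reduces to the trivial path contributes zero. A walk that reduces to a path $w'$ of length between 1 and $r_1$ contributes a multiple of $\sigma_{w'}-1$, and $w'\in J$. By (2) and (6), applied to $H$, the remaining walks satisfy

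$$\sum2|c_w|\le C_3\alpha^{r_1}\le\epsilon_n/2\le g(\mathbf 1)$$

on the event (1). Thus, up to multiples of $\sigma_{w'}-1$ with $w'\in J$, the function $g$ is a nonnegative combination of $1$ and terms $1\pm\sigma_w=\frac12(1\pm\sigma_w)^2$. Since $t_*\le D_1/2$, Lemma 5 gives $\tilde{\mathbb E}[q^2g]\ge0$ whenever $\deg q\le D_1/2$.

We have obtained a pseudo-expectation of degree $D_1\ge p^\delta$. A true edge over $e$ has $Z_{ij}=(1+\sigma_e)/2$, so $\tilde{\mathbb E}Z_{ij}=1/2$ unless $e$ is exposed. By Lemma 3 and Markov's inequality, with high probability only an $o(1)$ fraction of the edges is exposed. This completes part (2).

**Step 4: impossibility for $s<\gamma$.** Return to the set $J$ of Step 2, and fix a vertex $u$ of $H$. The expected number of members of $J$ with endpoint $u$ is at most

$$N^2\rho\sum_{\ell=1}^Rdb^{\ell-1}\pi_\ell^{2/\gamma}\le CR\rho\,n^{1/\gamma}=o(1).$$

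Suppose there are none. For $g\in\Gamma$, replace $x_{vu}$ by $x_{vu}g$ for all neighbors $v$ of $u$. This preserves $x_w$ for every $w\in J$. The lifts therefore split into classes of $N$ distinct, equally likely graphs that induce the same law of the data under $\mathbb P^\circ$. By Step 1, every estimator succeeds with probability at most $1/N+o(1)$.

**Step 5: uniqueness for $s>\gamma$.** Let $r_2$ be the least integer with $\rho b^{r_2}\ge10d\log p$. Then $\epsilon_n+\alpha^R=o(\alpha^{r_2})$ and $4r_2+2\le2R$. Under (1), the covariance of any solution $G'$ of (P) is within $4\epsilon_n$ of $\Sigma$ on $\Omega$. By (7), the truncated distances $\min(\operatorname{dist},r_2+2)$ of $G$ and $G'$ agree on $\Omega$.

Fix a $d$-regular graph $G'$ of girth greater than $2R$ that lacks $m\ge1$ edges of $G$. For each such edge $ij$, we claim that at least $b^{r_2}$ vertices $k$ satisfy

$$\operatorname{dist}_{G'}(i,k)=r_2,\qquad\operatorname{dist}_{G'}(j,k)\ge r_2+2.$$

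If $\operatorname{dist}_{G'}(i,j)\ge2r_2+2$, any vertex at distance $r_2$ from $i$ will do. Otherwise, extend the shortest path from $j$ to $i$ by $r_2$ non-backtracking steps. A second path from $j$ to its endpoint, of length at most $r_2+1$, would create a cycle of length at most $4r_2+2$. This proves the claim.

In $G$, the distances from $i$ and $j$ to $k$ differ by at most one. So the truncated distances of the two graphs disagree on $\{i,k\}$ or on $\{j,k\}$. Each pair arises at most $2d$ times in this way, which gives at least $mb^{r_2}/(2d)$ disagreements. The set $\Omega$ misses all of them with probability at most $p^{-5m}$. There are at most $p^{4m}$ such graphs $G'$, and summing over $m$ completes part (1).

**Step 6: recovery for $s>2\gamma$.** Here $r=(2a+o(1))\log_bp$. If $a_0$ is small enough, the girth exceeds $Cr$, and Theorem 1(A) applies with $\lambda=d\theta$.

For the low-degree estimator, let $i,j$ lie over the edge $uv$. Consider the $b^r$ vertices $k=(u',1_\Gamma)$, where $u'$ is at distance $r$ from $u$ and $r+1$ from $v$. By (3), with high probability at least $\lceil\log p\rceil$ of them are observed with both $i$ and $j$. Keep exactly that many.

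Their base paths from $u$ have private last edges. So the events $\operatorname{dist}(i,k)=r$ are independent and have probability $1/N$, and with high probability one occurs. For that $k$, we have $A_{ij}=1$ exactly when $\operatorname{dist}(j,k)=r+1$. By (1) and (7), both distance conditions can be read from the blocks. This gives a $\{0,1\}$-valued function of $2\lceil\log p\rceil$ blocks that equals $A_{ij}$ with high probability. ∎

#### 4.2.5 Proof of Theorem 3

**Construction.** Let $H$ be the following butterfly network. Its *terminals* are the pairs $(\ell,y)$ with $0\le\ell\le L$ and $y\in\{0,1\}^L$. For each $\ell\ge1$ and each pair $\{y,y'\}$ differing only in bit $\ell$, add a *switch*. It has incoming edges from $(\ell-1,y)$ and $(\ell-1,y')$, and outgoing edges to $(\ell,y)$ and $(\ell,y')$. Any two vertices are joined by at most one directed path. Give the edges independent uniform labels in $\Gamma$.

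The variables are indexed by a terminal and an element of $\Gamma$. Define a matrix $U_\ell$ from layer $\ell-1$ to layer $\ell$. Its entry from $((\ell-1,y),g)$ to $((\ell,y'),g')$ is

$$2^{-1/2}(-1)^{y_\ell y'_\ell}\,1\{gx_w=g'\}$$

if a directed path $w$ joins the two terminals, and zero otherwise. This is a block-diagonal matrix of normalized $2\times2$ Hadamard blocks, multiplied on each side by a permutation matrix. Hence $U_\ell$ is orthogonal.

With independent standard Gaussian vectors $\xi_\ell$, set

$$X^{(0)}=\xi_0,\qquad X^{(\ell)}=\tfrac12U_\ell X^{(\ell-1)}+\tfrac{\sqrt3}2\,\xi_\ell.$$

Each layer has identity covariance. The matrix $\Sigma$ is orthogonally similar to $(2^{-|\ell-m|})_{\ell,m}\otimes I$, so its eigenvalues lie in $[1/3,3]$. Its inverse is block tridiagonal, with scalar diagonal blocks and subdiagonal blocks $-\frac23U_\ell$. The graph therefore has maximum degree four.

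Suppose two terminals are $t\ge1$ layers apart and joined by a directed path $w$. The covariances over $w$ are

$$\pm8^{-t/2}\,1\{gx_w=g'\},\tag{9}$$

with a sign determined by $w$. All other off-diagonal entries vanish. The number of such paths is $\sum_{t=1}^L(L+1-t)2^{L+t}=\Theta(4^L)=\Theta(p^2/\log^2p)$, and each carries $2N$ nonzero entries.

**Proof of (1).** We use the following bound of [RBG01]: $m$ polynomials of degree at most $t$ in $v$ variables have at most $\binom{mt+v}{v}$ distinct zero patterns.

There are at most $p^{10p}$ ways to choose $5p$ positions containing the support of $K'$. For each choice, apply the bound to the $p^2$ polynomials $\operatorname{adj}(K')_{ik}-\Sigma_{ik}\det K'$. Altogether, the set of pairs on which $(K')^{-1}$ differs from $\Sigma$ takes at most $p^{30p}$ values.

A fixed set of more than $31p\log p/\rho$ unordered pairs avoids $\Omega$ with probability at most $p^{-31p}$. So with high probability every solution of (Q) is wrong on only $O(p\log p/\rho)=o(p^2/\log^2p)$ entries.

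**Proof of (2).** Let $\mathcal P$ be the set of directed paths, with $R=2L$ and $\mu=\sqrt2$. A path branches only at switches, so the assumptions on $\mathcal P$ in Section 4.2.3 hold. Let $J$ consist of the paths of positive length between terminals over which an entry is observed. Since $\mu^{|w|/2}\le2^{L/2}\le\sqrt p$,

$$\mathbb P(w\in J)\le N^2\rho\le N^2p^{-\epsilon}\mu^{-|w|/2}.$$

So (5) holds with $\kappa=\epsilon/2$. Take $\delta=\kappa/5$.

By (9), each entry is either constant or a function of a single value $x_w$. For an observed entry, this $w$ belongs to $J$. Lemmas 3 and 4 give the bound on estimators exactly as in Step 2.

For the relaxation, change the labels by $\sigma$ as in Step 3. Substitute the resulting precision matrix, covariance matrix and support indicator for $K',S,Z$. These have degree at most $2L$ in $\sigma$, and $\sum_{i,j}Z_{ij}$ is a constant not exceeding $5p$. All equations hold identically, except for the observation constraints, which are multiples of $\sigma_w-1$ with $w\in J$.

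Lemma 5 thus gives a pseudo-expectation of degree $\lfloor D_1/L\rfloor\ge p^\delta$. A nonzero entry over $w$ becomes $S_{ik}=\Sigma_{ik}(1+\sigma_w)/2$, so $\tilde{\mathbb E}S_{ik}=\Sigma_{ik}/2$ unless $w$ is exposed. The diagonal is a negligible fraction of the nonzero entries, and Lemma 3 with Markov's inequality finishes the proof.

**Proof of (3).** Write $x(u,v)$ for the value of the directed path between terminals $u$ and $v$. By (9), an observed nonzero entry over that path reveals $x(u,v)$. Given the labels, each path is revealed independently with probability at least $\rho$.

We find $x(u,v)$ for all joined terminals in consecutive layers $\ell-1$ and $\ell$, in increasing order of $\ell$. The terminal $u$ has $2^{\ell-1}$ ancestors $u_0$ in layer 0, and the values $x(u_0,u)$ are already known. It is therefore enough to find one value $x(u_0,v)$.

If $2^{\ell-1}\rho\ge3\log p$, one such value is revealed directly, except with probability at most $p^{-3}$. Otherwise $\ell<L$, and we use

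$$x(u_0,v)=x(u_0,v_L)\,x(v,v_L)^{-1},$$

where $v_L$ is one of the $2^{L-\ell}$ descendants of $v$ in layer $L$. Independently for each $v_L$, both factors are available for some $u_0$ with probability at least

$$\rho\big(1-e^{-2^{\ell-1}\rho}\big)\ge\frac{2^{\ell-1}\rho^2}{6\log p}.$$

The failure probability is at most $\exp(-2^L\rho^2/(12\log p))\le p^{-3}$. A union bound over the at most $p$ required values shows that we recover every $U_\ell$, and hence $\Sigma$. ∎

## 5 Numerical Example

We evaluate the theorems for one choice of parameters; no simulation is involved. Let $d=3$ and $\theta=2/9$. Then $\alpha=1/4$, $\gamma=4$, and the eigenvalues of $K=I-\theta A$ lie in $[1/3,5/3]$.

On the tree, the ratio $\Sigma_{jk}/\Sigma_{ik}$ equals $1/4$ or $4$ when $i$ and $j$ are adjacent. It equals $1/16$, $1$ or $16$ when they are at distance two. In both cases, the smallest ratio is the missing correlation.

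For random lifts with $\rho=p^{-a}$, $a<a_0$ and $n=\lceil\rho^{-s}\rceil$, Theorem 2 gives three regimes.

| Exponent | Outcome |
|---|---|
| $s<4$ | No estimator recovers the graph reliably. |
| $4<s<8$ | Exhaustive search succeeds. Low-degree estimators and the relaxation of (P) fail. |
| $s>8$ | The algorithm of Section 3 succeeds in polynomial time. |

For uniformly random cubic graphs, Theorem 1(B) applies with $O(p^{3/2}\sqrt{\log p})$ observed pairs and $O(p^4\log p)$ samples per pair. The whole graph is recovered, although almost none of its edges is an observed pair.

## 6 Concluding Remarks

On tree-like graphs, a sparse inverse can be recovered efficiently from a vanishing fraction of the pairs. On our hard instances, however, low-degree and sum-of-squares methods need the square of the optimal sample size. With exact entries, they can need $p^{3/2-o(1)}$ observations where nearly linearly many determine almost all nonzero covariances.

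Three questions remain. Theorem 2 assumes $\gamma>3$ and $a<a_0$, and we do not know whether its conclusion extends to all $\gamma>2$ and $a<1/2$. For uniformly random regular graphs we prove only the upper bound at $p^{3/2}$ pairs, since the barrier at that exponent uses a different family. Finally, it would be valuable to extend the barriers to all polynomial-time algorithms under a standard complexity assumption.
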